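# A sharp error criterion for strong convergence of the modified proximal point algorithm with odd monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified proximal point algorithm follows each inexact resolvent step by a relaxed projection onto a half-space. We determine which errors it can absorb while converging in norm for odd maximal monotone operators in Hilbert space, a class that contains the linear ones. Let $\lambda_k>0$ be the proximal parameters, let the relaxation factors stay in a compact subset of $(0,2)$, and let the tolerance have a relative part $\sigma<1$ and an absolute part $\varepsilon_k\to0$. Put $L_k=\log(1+\sum_{j\le k}\lambda_j^2)$ and $E_k=\sum_{j\le k}\varepsilon_j^2$. Strong convergence to a zero holds for all such operators, starting points and errors if and only if
$$\sum_k \frac{L_k^2-L_{k-1}^2}{1+E_k}=+\infty .$$
For parameters bounded away from $0$ and $+\infty$, this admits $\varepsilon_k=\sqrt{(\log k)/k}$ but no higher power of the logarithm. One compact skew-adjoint operator supplies all the counterexamples. When $\inf_k\lambda_k>0$, we also show that no rate is needed for subdifferentials of even convex functions, and that square-summable $\varepsilon_k$ suffice for every operator whose exact proximal sequences converge strongly.

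*Keywords:* Proximal point algorithm with errors; Half-space projection; Strong convergence; Odd maximal monotone operator; Hilbert space

## 1. Introduction and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $M:\mathcal H\to2^{\mathcal H}$ is maximal monotone. We write $\operatorname{Graph}(M)=\{(y,v):v\in M(y)\}$, $J_\lambda=(I+\lambda M)^{-1}$ and $S=M^{-1}(0)$, and we suppose that $S\neq\emptyset$. The problem is to find $x\in\mathcal H$ with
$$0\in M(x).\tag{1.1}$$

In 1976, Rockafellar [12] proved that the proximal point iteration
$$x^{k+1}=J_{\lambda_k}(x^k+e^k)\tag{1.2}$$
converges weakly to a solution when $\inf_k\lambda_k>0$ and $\sum_k\|e^k\|<+\infty$. The operator $M=0$ shows that no weaker condition on the sizes of the errors will do. Güler [7] later showed that convergence in norm can fail even when $e^k=0$.

In 1977 and 1978, Bruck and Reich [6] and Baillon et al. [1] found that symmetry restores convergence in norm, with no need for compactness or an error bound. If $M$ is odd, the exact iteration with a constant parameter converges strongly. Brézis and Lions [4] studied variable parameters and introduced the condition $\sum_k\lambda_k^2=+\infty$. Strong convergence results of this kind survive summable errors; see the survey [11].

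In 1999, Solodov and Svaiter [13] obtained weak convergence under a fixed relative error, by projecting $x^k$ onto a half-space that contains $S$. In 2012, Zhang [18] studied a family of such methods which includes
$$y^k=J_{\lambda_k}(x^k+e^k),\qquad x^{k+1}=(1-\beta_k)x^k+\beta_kP_{K_k}(x^k),\tag{1.3}$$
where $K_k=\{z:\langle x^k-y^k+e^k,z-y^k\rangle\le0\}$. For $\inf_k\lambda_k>0$ and $\beta_k\in[c,1]$ with $c>0$, his Theorem 2.3 gives weak convergence as soon as $\|e^k\|\to0$, however slowly.

It is natural to ask whether this tolerance extends to the norm topology for the operators on which the exact method converges strongly. The approaches known to us change the method or the problem. Solodov and Svaiter [15] force strong convergence by projecting the starting point at every iteration. Le et al. [10] handle nonsummable errors by Tikhonov regularization and obtain approximate solutions.

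In this paper we answer the question for (1.3) itself. For odd operators and vanishing absolute tolerances, Theorems 2.1 and 2.2 give a necessary and sufficient condition, valid for arbitrary positive $\lambda_k$. With a constant parameter, the projection permits errors of order $k^{-1/2}(\log k)^{1/2}$, which are not even square-summable. Errors of order $k^{-1/2}(\log k)^a$ with $a>1/2$ can destroy strong convergence for a linear operator. Theorems 2.3 and 2.4 treat even convex functions and operators without symmetry, assuming $\inf_k\lambda_k>0$. We claim no novelty for exact resolvent steps.

The main new estimate is (2.11) below. It shows that, along a sequence which fails to converge strongly, the residual can decrease only by an amount that the errors pay for, at a fixed price for each halving. The resulting criterion resembles Temlyakov's criterion for weak greedy algorithms [16], which also involves an arbitrary square-summable sequence of step lengths.

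A sequence $\{x^k\}$ is *Fejér monotone* if $\|x^{k+1}-z\|\le\|x^k-z\|$ for all $k$ and all $z\in S$. We use the following standard facts; for the first three, see [2, Chapters 5, 20 and 23].

(1) Each $J_\lambda$ is nonexpansive and fixes $S$, and $J_\lambda x\to P_S(x)$ strongly as $\lambda\to+\infty$.

(2) A Fejér monotone sequence with $\inf_k\operatorname{dist}(x^k,S)=0$ converges strongly to a point of $S$.

(3) If $\{x^k\}$ is Fejér monotone, $v^k\in M(y^k)$, $v^k\to0$ and $x^k-y^k\to0$, then $\{x^k\}$ converges weakly to a point of $S$.

(4) (Hardy's inequality.) If $\varphi\ge0$, then $\int_0^\infty\big(u^{-1}\int_0^u\varphi\big)^2du\le4\int_0^\infty\varphi^2$.

**Definition 1.1.** The operator $M$ is called

(1) *odd* if $M(-y)=-M(y)$ for all $y\in\mathcal H$;

(2) *quasi-odd* if there is $\bar x\in S$ such that, for every bounded set $B$, some $\kappa\ge1$ satisfies
$$\langle v,y'-\bar x\rangle+\langle v',y-\bar x\rangle\ge-\kappa\big(\langle v,y-\bar x\rangle+\langle v',y'-\bar x\rangle\big)\tag{1.4}$$
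for all $(y,v),(y',v')\in\operatorname{Graph}(M)$ with $y,y'\in B$.

Inequality (1.4) is modeled on a condition of Brézis and Browder [3] for nonexpansive maps. An odd operator satisfies $\langle v+v',y+y'\rangle\ge0$ on its graph. Hence $0\in S$ by maximality, and (1.4) holds with $\bar x=0$ and $\kappa=1$. By translation, every $M$ with an affine graph is quasi-odd. So is every $M$ for which $S$ contains a ball with center $\bar x$ and radius $\delta>0$, because then $\delta\|v\|\le\langle v,y-\bar x\rangle$.

## 2. Algorithm and convergence

Fix $\sigma\in[0,1)$, $c\in(0,1]$, and sequences
$$\lambda_k>0,\qquad \beta_k\in[c,2-c],\qquad \varepsilon_k\ge0\ \text{ with }\ \varepsilon_k\to0 .$$
The following algorithm is (1.3) with a tolerance that combines those of [13] and [18].

**Algorithm 2.1.** Step 0. Choose $x^0\in\mathcal H$ and put $k=0$.

Step 1. Find $y^k$ and $e^k$ such that $y^k=J_{\lambda_k}(x^k+e^k)$ and
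$$\|e^k\|\le\sigma\max\{\|x^k-y^k\|,\|x^k-y^k+e^k\|\}+\varepsilon_k .\tag{2.1}$$

Step 2. With $K_k=\{z:\langle x^k-y^k+e^k,z-y^k\rangle\le0\}$, put
$$x^{k+1}=(1-\beta_k)x^k+\beta_kP_{K_k}(x^k).$$
Increase $k$ by one and return to Step 1.

Let $v^k=(x^k-y^k+e^k)/\lambda_k\in M(y^k)$. Step 2 then reads
$$x^{k+1}=x^k-t_kv^k,\qquad t_k=\beta_k\frac{\max\{\langle v^k,x^k-y^k\rangle,0\}}{\|v^k\|^2},\tag{2.2}$$
with $t_k=0$ if $v^k=0$. We write
$$s_k=t_k\|v^k\|,\qquad r_k=\|x^k-y^k\|+s_k,$$
and
$$L_k=\log\Big(1+\sum_{j=0}^k\lambda_j^2\Big),\qquad E_k=\sum_{j=0}^k\varepsilon_j^2,\qquad L_{-1}=E_{-1}=0 .$$

**Lemma 2.1.** *The sequence $\{x^k\}$ is Fejér monotone, and for every $z\in S$,*
$$\sum_{k}s_k^2<+\infty,\qquad\sum_kt_k\langle v^k,y^k-z\rangle<+\infty .\tag{2.3}$$
*Moreover, there is a constant $C_0=C_0(c,\sigma)$ such that*
$$r_k+\lambda_k\|v^k\|\le C_0(s_k+\varepsilon_k).\tag{2.4}$$
*In particular, $r_k\to0$.*

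**Proof.** By (2.2), $t_k\langle v^k,x^k-y^k\rangle=s_k^2/\beta_k$. Therefore
$$\|x^{k+1}-z\|^2=\|x^k-z\|^2-\Big(\frac2{\beta_k}-1\Big)s_k^2-2t_k\langle v^k,y^k-z\rangle .$$
Here $2/\beta_k-1\ge c/2$, and $\langle v^k,y^k-z\rangle\ge0$ by monotonicity. This gives Fejér monotonicity and (2.3).

Put $a=x^k-y^k$, $b=\lambda_kv^k$ and $N=\max\{\|a\|,\|b\|\}$. If $\varepsilon_k<(1-\sigma)N/2$, then $\|b-a\|\le(1+\sigma)N/2$, and so
$$2\langle a,b\rangle\ge N^2-\|b-a\|^2\ge(1-\sigma)N^2/2 .$$
In this case $s_k=\beta_k\langle a,b\rangle/\|b\|\ge c(1-\sigma)N/4$. Otherwise $N\le2\varepsilon_k/(1-\sigma)$. In both cases (2.4) follows. $\square$

**Theorem 2.1.** *Let $\{x^k\}$ be generated by Algorithm 2.1. Suppose that $M$ is quasi-odd and that*
$$\sum_{k=0}^\infty\frac{L_k^2-L_{k-1}^2}{1+E_k}=+\infty .\tag{2.5}$$
*Then $\{x^k\}$ converges strongly to a solution of Problem (1.1).*

**Proof.** After a translation, $\bar x=0$ in Definition 1.1. Put $p_k=\langle v^k,y^k\rangle\ge0$, so that $\sum_kt_kp_k<+\infty$ by (2.3). The norms $\|x^k\|$ decrease to a limit $\ell$. Choose $R\ge1$ that bounds all $\|x^k\|$ and $\|y^k\|$, and let $\kappa$ be the constant in (1.4) for the ball of radius $R$. The proof has three steps.

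*Step 1. Comparison with a single resolvent.* Let $n\le m$, $\Lambda>0$ and $\delta\in(0,1]$ satisfy $\Lambda\|v^m\|\le\delta$. We show that
$$\|x^m\|\le\|J_\Lambda x^n\|+\delta+3\sqrt Q,\tag{2.6}$$
where
$$Q=\kappa\sum_{k\ge n}t_kp_k+3Rr_m+(\kappa+3)R\delta+\frac{3R}{\Lambda}\sum_{k=n}^{m-1}t_kr_k .$$

Put $\tau_n=0$, $\tau_{k+1}=\tau_k+t_k$ and $T=\tau_m$. Define step functions on $[0,+\infty)$ by
$$(y,v,p)(t)=\begin{cases}(y^k,v^k,p_k),&\tau_k\le t<\tau_{k+1},\ n\le k<m,\\ (y^m,v^m,p_m),&t\ge T.\end{cases}$$
Let $X(t)=x^n-\int_0^tv$ and $r(t)=\|X(t)-y(t)\|$. On $[\tau_k,\tau_{k+1})$ with $k<m$, the point $X(t)$ lies on the segment $[x^k,x^{k+1}]$, so $\|X(t)\|\le R$ and $r(t)\le r_k$. For $t\ge T$,
$$X(t)=x^m-(t-T)v^m,\qquad r(t)\le r_m+(t-T)\|v^m\| .$$

For a function $h$ of at most linear growth, define the average
$$\tilde h(t)=\frac1\Lambda\int_t^\infty\exp\Big(-\frac{s-t}{\Lambda}\Big)h(s)\,ds .$$
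It satisfies $\Lambda\tilde h'=\tilde h-h$ almost everywhere. Integration by parts gives
$$\tilde X=X-\Lambda\tilde v,\qquad\text{and hence}\qquad\tilde X'=-\tilde v .$$
On $[0,T]$ we have $\|\tilde X\|\le R+\Lambda\|v^m\|\le2R$, and therefore $\Lambda\|\tilde v\|\le3R$.

Apply (1.4) to the pairs $(y(s),v(s))$ and $(y(s'),v(s'))$, and average in both $s$ and $s'$. This yields $\langle\tilde v,\tilde y\rangle\ge-\kappa\tilde p$. Since $\|\tilde X-\tilde y\|\le\tilde r$, we obtain
$$-\langle\tilde v,\tilde X\rangle\le\tilde q\quad\text{on }[0,T],\qquad\text{where }\ q=\kappa p+\frac{3R}{\Lambda}r\ge0 .\tag{2.7}$$
We have $\Lambda p_m\le R\delta$ and $\tilde r(T)\le r_m+\delta$. Integrating $\Lambda\tilde q'=\tilde q-q$ therefore gives
$$\int_0^T\tilde q+\Lambda\tilde q(0)=\int_0^Tq+\Lambda\tilde q(T)\le Q .\tag{2.8}$$
As $(\|\tilde X\|^2)'=-2\langle\tilde v,\tilde X\rangle$, it follows from (2.7) and (2.8) that
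$$\|x^m-\Lambda v^m\|^2=\|\tilde X(T)\|^2\le\|\tilde X(0)\|^2+2Q .\tag{2.9}$$

To estimate $\tilde X(0)$, let $z=J_\Lambda x^n$ and $w=(x^n-z)/\Lambda\in M(z)$. Note that $\Lambda\|w\|\le2R$. In the next two displays all averages are taken at $t=0$. Averaging $\langle v(s)-w,y(s)-z\rangle\ge0$ gives
$$\langle\tilde v,z\rangle+\langle w,\tilde X-z\rangle\le\tilde p+\|w\|\tilde r\le\tilde q .$$
Since $\tilde X-z=\Lambda(w-\tilde v)$, this inequality, (2.7) and (2.8) imply
$$\|\tilde X-z\|^2=\Lambda\big(\langle w,\tilde X-z\rangle+\langle\tilde v,z\rangle-\langle\tilde v,\tilde X\rangle\big)\le2\Lambda\tilde q\le2Q .$$
Combining this with (2.9), we get $\|x^m-\Lambda v^m\|\le\|z\|+2\sqrt{2Q}$, which proves (2.6).

*Step 2. A lower bound for the residuals.* From now on, suppose that the conclusion of the theorem is false. By property (2), $d=\inf_k\operatorname{dist}(x^k,S)>0$. If $v^k=0$, then $y^k\in S$ and $r_k\ge d$. Hence $v^k\ne0$ for all large $k$.

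Since $0\in S$ and $S$ is closed and convex, $\|P_S(x^n)\|^2\le\|x^n\|^2-d^2$. Thus there is $\gamma\in(0,1)$ such that $\|P_S(x^n)\|<\ell-7\gamma$ for all large $n$. Choose $\delta\in(0,\gamma]$ with $(\kappa+3)R\delta\le\gamma^2$. Then fix $n$ so large that
$$\|P_S(x^n)\|<\ell-7\gamma,\qquad\kappa\sum_{k\ge n}t_kp_k\le\gamma^2,$$
and that $3Rr_k\le\gamma^2$ and $v^k\neq0$ for all $k\ge n$. By property (1), there is an integer $\nu_0$ such that $\|J_\Lambda x^n\|\le\ell-7\gamma$ for all $\Lambda\ge2^{\nu_0}$.

For such a $\Lambda$ and any $m\ge n$ with $\Lambda\|v^m\|\le\delta$, inequality (2.6) forces $Q\ge4\gamma^2$. The first three terms of $Q$ total at most $3\gamma^2$, so
$$\frac{3R}{\Lambda}\sum_{k=n}^{m-1}t_kr_k\ge\gamma^2 .\tag{2.10}$$

Now fix any $m\ge n$. For each integer $\nu\ge\nu_0$ with $2^\nu\|v^m\|\le\delta$, let $m_\nu\in[n,m]$ be the first index with $2^\nu\|v^{m_\nu}\|\le\delta$. Apply (2.10) with $\Lambda=2^\nu$ and with $m_\nu$ in place of $m$, and add the resulting inequalities. There are at least $\log_2(\delta/\|v^m\|)-\nu_0$ of them.

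An index $k$ occurs in the inequality for $\nu$ only if $2^{-\nu}<\|v^k\|/\delta$. The sum of all such numbers $2^{-\nu}$ is at most $2\|v^k\|/\delta$. Consequently,
$$\log_2\frac{\delta}{\|v^m\|}-\nu_0\le\frac{6R}{\gamma^2\delta}\sum_{k=n}^{m-1}s_kr_k .$$
By (2.3) and (2.4), there is a constant $C_1>0$ such that
$$\|v^m\|^2\ge\exp\Big(-C_1-C_1\sum_{k<m}s_k\varepsilon_k\Big)\qquad\text{for all }m\ge n .\tag{2.11}$$

*Step 3. The series in (2.5) converges.* By (2.3) and (2.4), $\sum_{m\le k}\lambda_m^2\|v^m\|^2\le C_2(1+E_k)$ for some constant $C_2$. Inserting (2.11) and taking logarithms, we find a constant $C_3\geq0$ such that
$$L_k\le C_3+C_1\sum_{j\le k}s_j\varepsilon_j+\log(1+E_k)\qquad\text{for all }k\ge0 .$$
Also $\log(1+E_k)\le\sum_{j\le k}\varepsilon_j^2/(1+E_{j-1})$. Hence
$$L_k\le C_3+\sum_{j\le k}a_j\varepsilon_j,\qquad a_j=C_1s_j+\frac{\varepsilon_j}{1+E_{j-1}} .$$
The sequence $\{a_j\}$ is square-summable, by (2.3) and the telescoping bound
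$$\frac{\varepsilon_j^2}{(1+E_{j-1})^2}\le\Big(1+\sup_l\varepsilon_l^2\Big)\Big(\frac1{1+E_{j-1}}-\frac1{1+E_j}\Big).$$

Let $\varphi=a_j/\varepsilon_j$ on each nonempty interval $[E_{j-1},E_j)$, and let $\varphi=0$ elsewhere. Put $\Phi(u)=C_3+\int_0^u\varphi$. Then $\int_0^\infty\varphi^2\le\sum_ja_j^2$, and $L_k\le\Phi(u)$ whenever $E_k\le u$. Since $(1+E_k)^{-1}=\int_{E_k}^\infty(1+u)^{-2}du$, property (4) gives
$$\sum_k\frac{L_k^2-L_{k-1}^2}{1+E_k}=\int_0^\infty\sum_{k:\,E_k\le u}(L_k^2-L_{k-1}^2)\,\frac{du}{(1+u)^2}\le\int_0^\infty\frac{\Phi(u)^2}{(1+u)^2}\,du\le2C_3^2+8\sum_ja_j^2 .$$
This contradicts (2.5). $\square$

**Remark 2.1.** If $M$ has an affine graph, the limit is $P_S(x^0)$ whatever the errors are. Indeed, $S$ is then an affine subspace, and $\langle v^k,y^k-z\rangle\ge0$ for all $z\in S$ forces $v^k\perp S-S$.

We next prove that (2.5) is necessary. Regard the complex space $\ell^2$, with standard basis $\{b_j\}_{j\ge0}$, as a real Hilbert space, and define the complex-linear map $M_0$ by
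$$M_0b_j=\mathrm i\,2^{-j}b_j .$$
This operator is compact and skew-adjoint. It is therefore odd and maximal monotone, and its only zero is $0$. The construction below turns a vector through infinitely many coordinate planes by square-summable steps, a device used by Hundal [8]. Here the turning is produced by the errors.

**Theorem 2.2.** *Suppose that the series in (2.5) converges. Then there are a unit vector $x^0$ and errors with $\|e^k\|\le\varepsilon_k$ such that Algorithm 2.1, applied to $M_0$, satisfies $\|x^k\|\ge1/2$ for all $k$. If $\sum_k\lambda_k^2=+\infty$, this sequence converges weakly to $0$.*

**Proof.** *Step 1. Choice of step lengths.* Put $\Delta_m=L_m-L_{m-1}$ and
$$g_k=\sum_{m\ge k}\frac{\Delta_m}{1+E_m}.$$
Since $L_m+L_{m-1}\ge L_0>0$, these numbers are finite and tend to $0$. Interchanging summations gives
$$\sum_{l\le k}\varepsilon_l^2g_l\ge\sum_{m\le k}\frac{\Delta_mE_m}{1+E_m}\ge L_k-g_0$$
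and
$$\sum_l\varepsilon_l^2g_l^2=\sum_{m,m'}\frac{\Delta_m\Delta_{m'}E_{\min\{m,m'\}}}{(1+E_m)(1+E_{m'})}\le\sum_{m,m'}\frac{\Delta_m\Delta_{m'}}{1+E_{\max\{m,m'\}}}=\sum_m\frac{L_m^2-L_{m-1}^2}{1+E_m}<+\infty .$$
Let $h_k=32g_k\varepsilon_k$ for $k\ge k_0$, let $h_k=0$ for $k<k_0$, and put $\eta_k=h_k\varepsilon_k/8$. For a sufficiently large $k_0$ we have $\varepsilon_k\le1$ for $k\ge k_0$, and there is a constant $C\ge0$ such that, for all $k$,
$$h_k\le\frac{c\,\varepsilon_k}{68},\qquad\sum_lh_l^2\le\frac c{32},\qquad\sum_{l<k}\eta_l\ge4L_k-C .\tag{2.12}$$

*Step 2. Two admissible steps.* Every iterate will have the form
$$x=Ru,\qquad u=\cos\phi\;\zeta b_j+\sin\phi\;\zeta'b_{j+1},$$
with $0<R\le1$, $0\le\phi<\pi/2$ and $|\zeta|=|\zeta'|=1$. We call $j$ the *level* and $\phi$ the *angle* of $x$, and we put $\omega=2^{-j}$. The index $k$ is omitted in this step.

An *exact step* takes $e=0$, so that $x^+=(1-\beta)x+\beta J_\lambda x$. It multiplies the $l$th coordinate by
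$$\frac{1+\mathrm i(1-\beta)\lambda2^{-l}}{1+\mathrm i\lambda2^{-l}} .$$
The modulus of this number lies in $[(1+\lambda^24^{-l})^{-1/2},1]$ and is nondecreasing in $l$. Hence the level is unchanged, the angle does not decrease, and $\|x^+\|\ge R(1+\lambda^2\omega^2)^{-1/2}$.

A *steered step* is defined when $h>0$ and $4\lambda\omega\le\varepsilon$. Let $u'$ be obtained from $u$ by replacing $\phi$ with $\min\{\phi+\eta,\pi/2\}$, and put
$$t=h/\omega,\qquad u^+=\exp(-tM_0)u',\qquad a=\tfrac12\|u^+-u\|^2 .$$
We have $\|u'-u\|\le\eta\le h$ and $\|u^+-u'\|\le h$. The $j$th coordinates of $u$ and $u^+$ differ, so $0<a\le2h^2$.

We seek $x^+=(1-\xi)Ru^+$ such that
$$\beta\langle x-x^+,x\rangle=\|x-x^+\|^2 .\tag{2.13}$$
Since $\langle u,u^+\rangle=1-a$, this is the equation
$$\xi(\beta-\xi)=(2-\beta)(1-\xi)a .$$
At $\xi=0$ the left side is smaller than the right. At $\xi=4a/c\le c/2$ the left side is at least $2a$, and hence at least the right. So there is a solution with $0<\xi\le8h^2/c$.

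On the complex span of $b_j$ and $b_{j+1}$, the operator $M_0$ is invertible, with $\|M_0\|\le\omega$ and $\|(tM_0)^{-1}\|\le2/h$. Define
$$v=(x-x^+)/t,\qquad y=M_0^{-1}v,\qquad e=y+\lambda v-x .$$
Then $y=J_\lambda(x+e)$ and $\langle v,y\rangle=0$. By (2.13), formula (2.2) returns exactly the step size $t$. Thus the next iterate of the algorithm is $x^+$.

It remains to bound the error. We have
$$tM_0(y-x)=R\Big[\big(I-\exp(-tM_0)-tM_0\big)u+\exp(-tM_0)(u-u')+\xi u^+\Big].$$
By (2.12), it follows that
$$\|y-x\|\le\frac2h\Big(\frac{h^2}2+\eta+\frac{8h^2}c\Big)\le\frac{17h}c+\frac\varepsilon4\le\frac\varepsilon2 .$$
In particular $\|y\|\le2$, so $\lambda\|v\|\le2\lambda\omega\le\varepsilon/2$. Hence $\|e\|\le\varepsilon$.

A steered step therefore multiplies the norm by a factor in $[1-8h^2/c,1]$. It either increases the angle by $\eta$, or produces a point of level $j+1$ and angle $0$.

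*Step 3. The iteration.* Choose an integer $j_0\ge(C+5)/2$ and start from $x^0=b_{j_0}$. At each iteration take a steered step if it is defined, and an exact step otherwise. Let $j_k$ be the level of $x^k$, and put $\omega_k=2^{-j_k}$. We prove by induction that
$$\omega_k\le\tfrac12\exp(-L_k).\tag{2.14}$$
Suppose that (2.14) holds for all $l<k$. Then
$$\sum_{l<k}\lambda_l^2\omega_l^2\le\frac14\sum_{l<k}\frac{\lambda_l^2}{(1+\lambda_0^2+\dots+\lambda_l^2)^2}\le\frac14 .\tag{2.15}$$

At an exact step, either $h_l=0$ or $\varepsilon_l<4\lambda_l\omega_l$, so $\eta_l\le h_l\lambda_l\omega_l/2$. By the Cauchy–Schwarz inequality, (2.12) and (2.15), the exact steps contribute at most $1$ to $\sum_{l<k}\eta_l$. The steered steps taken at any one level contribute at most $\pi/2+\sup_l\eta_l\le2$. Thus (2.12) gives
$$4L_k-C\le1+2(j_k-j_0+1).$$
Hence $j_k\ge2L_k+1$, and (2.14) holds for $k$.

Finally, multiplying the norm estimates of Step 2 gives
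$$\|x^k\|\ge1-\frac8c\sum_lh_l^2-\frac12\sum_l\lambda_l^2\omega_l^2\ge1-\frac14-\frac18>\frac12 .$$
If $\sum_k\lambda_k^2=+\infty$, then $j_k\to+\infty$ by (2.14), and so $x^k$ tends weakly to $0$. $\square$

**Corollary 2.1.** *Algorithm 2.1 converges strongly to a solution for every odd maximal monotone operator on every Hilbert space, every starting point and all errors satisfying (2.1) if and only if (2.5) holds. If $0<\inf_k\lambda_k\le\sup_k\lambda_k<+\infty$, then (2.5) is equivalent to*
$$\sum_{k=2}^\infty\frac{\log k}{k\,(1+\varepsilon_0^2+\dots+\varepsilon_k^2)}=+\infty .$$
*For such parameters and $\varepsilon_k=k^{-1/2}(\log k)^a$, $k\ge2$, the condition holds exactly when $a\le1/2$.*

**Proof.** The first assertion combines Theorems 2.1 and 2.2. For the stated parameters, $L_k^2-L_{k-1}^2$ is of order $(\log k)/k$. For the stated tolerances with $a>0$, $E_k$ is of order $(\log k)^{2a+1}$. Decreasing $a$ preserves the cond"ition. $\square$

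**Remark 2.2.** The criterion does not depend on $\sigma$ or on the relaxation factors. If $\sum_k\varepsilon_k^2<+\infty$, it reduces to the condition $\sum_k\lambda_k^2=+\infty$ of [4]. Large parameters also compensate for large errors. The $k$th partial sum in (2.5) is at least $L_k^2/(1+E_k)$, so $\lambda_k\ge\exp(\sqrt k)$ makes every vanishing tolerance admissible.

The obstruction in Theorem 2.2 comes from rotation, and it disappears for subdifferentials. The next proof combines Bruck's inequality for even functions [5] with a selection argument of Jones [9].

**Theorem 2.3.** *Let $M=\partial f$, where $f$ is proper, lower semicontinuous, convex and even, and let $\inf_k\lambda_k>0$. Then, for every tolerance sequence $\varepsilon_k\to0$, the sequence generated by Algorithm 2.1 converges strongly to a minimizer of $f$.*

**Proof.** By (2.4), $v^k\to0$ and $x^k-y^k\to0$. By property (3), both $\{x^k\}$ and $\{y^k\}$ converge weakly to some $x^*\in S$.

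We may assume that $f(0)=\min f=0$. With $p_k=\langle v^k,y^k\rangle$, we have $0\le f(y^k)\le p_k$ and $p_k\to0$. The inequality
$$f(y^m)=f(-y^m)\ge f(y^k)-\langle v^k,y^m+y^k\rangle$$
gives $\langle v^k,y^m\rangle\ge-p_k-p_m$. Put $T_m=\sum_{k\le m}t_k$. By (2.2), for $n<m$,
$$\langle x^m,y^m\rangle\le\langle x^n,y^m\rangle+\sum_{k\ge n}t_kp_k+T_mp_m .\tag{2.16}$$

We claim that $\liminf_mT_mp_m=0$. This is clear if $\{T_m\}$ is bounded. Otherwise $\sum_{m:\,T_m>0}t_m/T_m=+\infty$ by the Abel–Dini theorem, and the claim follows from $\sum_mt_mp_m<+\infty$.

In (2.16), let $m\to\infty$ along a subsequence on which $T_mp_m\to0$, and then let $n\to\infty$. We obtain $\lim_m\|x^m\|^2\le\|x^*\|^2$. Together with weak convergence, this proves strong convergence. $\square$

Without any symmetry, square-summable tolerances still preserve the strong convergence of the exact method. The proof follows the almost-orbit approach described in [11], with the errors entering through their squares.

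**Theorem 2.4.** *Suppose that $z^{i+1}=J_{\mu_i}z^i$ converges strongly for every $z^0\in\mathcal H$ and every sequence $\{\mu_i\}$ with $\inf_i\mu_i>0$. If $\inf_k\lambda_k>0$ and $\sum_k\varepsilon_k^2<+\infty$, then the sequence generated by Algorithm 2.1 converges strongly to a solution of Problem (1.1).*

**Proof.** By Lemma 2.1, the tails $\Theta_n=\sum_{k\ge n}(\|v^k\|^2+r_k^2)$ are finite and tend to $0$. By property (3), $\{x^k\}$ converges weakly to a solution. If $\sum_kt_k<+\infty$, then $\sum_ks_k<+\infty$, and the convergence is strong. Assume therefore that $\sum_kt_k=+\infty$.

Fix $n$. Divide the indices $k\ge n$ into consecutive blocks $G_i=[k_i,k_{i+1})$, each as short as possible subject to $\mu_i:=\sum_{k\in G_i}t_k\ge1$. Put
$$\theta_i=\sum_{k\in G_i}s_k+\max_{k\in G_i}\|x^k-y^k\| .$$
Apart from the last one, the numbers $t_k$ in a block total less than $1$. Hence $\theta_i\le\max_{G_i}\|v^k\|+2\max_{G_i}r_k$, and so $\sum_i\theta_i^2\le5\Theta_n$.

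Let $z^0=x^n$ and $z^{i+1}=J_{\mu_i}z^i$, and write
$$w^i=\frac{z^i-z^{i+1}}{\mu_i}\in M(z^{i+1}),\qquad D_i=x^{k_i}-z^i .$$
Then $D_i-D_{i+1}=\sum_{G_i}t_k(v^k-w^i)$, so $\mu_i\|w^i\|\le\theta_i+\|D_i-D_{i+1}\|$. For $k\in G_i$, the vector $y^k-z^{i+1}$ lies within $\theta_i$ of $D_{i+1}$. Summing $t_k\langle v^k-w^i,y^k-z^{i+1}\rangle\ge0$ over $G_i$ therefore gives
$$\langle D_i-D_{i+1},D_{i+1}\rangle\ge-\theta_i\big(2\theta_i+\|D_i-D_{i+1}\|\big).$$
It follows that
$$\|D_{i+1}\|^2=\|D_i\|^2-\|D_i-D_{i+1}\|^2-2\langle D_i-D_{i+1},D_{i+1}\rangle\le\|D_i\|^2+5\theta_i^2 .$$
Since $D_0=0$, we get $\|D_i\|\le5\sqrt{\Theta_n}$ for all $i$.

By hypothesis $\{z^i\}$ converges strongly, and its limit belongs to $S$ by [12]. Thus $\inf_k\operatorname{dist}(x^k,S)\le5\sqrt{\Theta_n}$. Letting $n\to\infty$ and applying property (2) finishes the proof. $\square$

**Remark 2.3.** By Theorem 2.1, the operator $M_0$ satisfies the hypothesis of Theorem 2.4. Hence, for a constant parameter, Theorem 2.2 shows that the tolerances $k^{-a}$ with $0<a<1/2$ cannot be allowed in Theorem 2.4. We have not determined whether square summability itself is necessary for this larger class of operators.

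The last result applies Theorem 2.1 to Tseng's splitting method [17], through its interpretation as an inexact proximal method due to Solodov and Svaiter [14].

**Corollary 2.2.** *Let $A$ be maximal monotone, let $B:\mathcal H\to\mathcal H$ be monotone and $\mu$-Lipschitz, and suppose that $M=A+B$ is quasi-odd. If $\lambda_k>0$, $\mu\lambda_k\le\sigma<1$ and $\sum_k\lambda_k^2=+\infty$, then the iteration*
$$y^k=(I+\lambda_kA)^{-1}(x^k-\lambda_kBx^k),\qquad x^{k+1}=y^k-\lambda_k(By^k-Bx^k)$$
*converges strongly to a zero of $A+B$.*

**Proof.** Put $a=x^k-y^k$, $e^k=\lambda_k(By^k-Bx^k)$ and $b=a+e^k$. Then $y^k=J_{\lambda_k}(x^k+e^k)$, $\|e^k\|\le\sigma\|a\|$ and $x^{k+1}=x^k-b$.

This is a step of Algorithm 2.1 with $\varepsilon_k=0$ and $\beta_k=\|b\|^2/\langle a,b\rangle$, or with $\beta_k=1$ if $a=0$. For $a\neq0$ we have $\beta_k\ge\|b\|/\|a\|\ge1-\sigma$. Moreover,
$$2\langle a,b\rangle-\|b\|^2=\|a\|^2-\|e^k\|^2\ge\frac{1-\sigma}{1+\sigma}\|b\|^2,$$
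so $\beta_k\le1+\sigma$. Theorem 2.1 applies with $c=1-\sigma$. $\square$
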